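# A Derivative-Free Least-Squares Method with Near-Optimal Evaluation Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of individual residuals are needed to find an $\epsilon$-critical point of a nonlinear least-squares problem with $m$ residuals and $n$ variables, whose Jacobian is bounded and Lipschitz continuous but unavailable. Let $K\propto\epsilon^{-2}$ be the iteration bound of steepest descent. The analysis of DFO-GN by Cartis and Roberts gives $O(mn^4\epsilon^{-2})$ evaluations, and the best later bounds have order $mnK$. We introduce a residual sampling method, DFO-RS, whose expected number of evaluations is
$$O\Big(mK^{2/3}\log (2m)+nK\min\{m,\sqrt{mn},\,n\sqrt K\}\Big).$$
For $m\ge n^3K^{5/4}$, its cost can be reduced to that of $O(\epsilon^{-4/3})$ evaluations of the objective, with no dependence on $m$ or $n$. Once $n$ is at least polylogarithmic in $mK$, no randomized algorithm improves on the displayed bound by more than the logarithm. In the same range, deterministic methods and methods that always evaluate all residuals cannot improve on $mnK$.

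## 1 Introduction

Fitting a model to data often leads to the problem
$$\min_{x\in\mathbb R^n} f(x):=\tfrac12\|r(x)\|^2=\tfrac12\sum_{i=1}^m r_i(x)^2, \tag{1.1}$$
where the residuals come from simulations and their Jacobian $J$ cannot be computed. Methods of derivative-free optimization (DFO) for (1.1) are judged by the number of evaluations they use.

Cartis and Roberts [6] proposed DFO-GN, a trust-region method built on linear interpolation of each residual. Suppose that $J$ is $L_J$-Lipschitz, that $\|J\|\le J_{max}$, and that the residuals and model Hessians are bounded. Their main complexity result [6, Theorem 3.17, Corollary 3.18 and the subsequent discussion] is that $\|\nabla f\|<\epsilon$ is reached within $O(n^4\epsilon^{-2})$ evaluations of $r$.

Data-fitting problems usually have more residuals than variables, and each residual may come from a separate simulation. We therefore count one number $r_i(x)$ as one *evaluation*. A *full evaluation* of $r(x)$ counts as $m$ evaluations.

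**Summary of contributions.** Let $R:=\|r(x_0)\|>0$ and
$$L_{\nabla f}:=RL_J+J_{max}^2,\qquad K:=\max\Big\{1,\frac{L_{\nabla f}R^2}{\epsilon^2}\Big\},\qquad b(K):=\min\{m,\sqrt{mn},\,n\sqrt K\}. \tag{1.2}$$
We show that the worst-case evaluation complexity of (1.1) is
$$mK^{2/3}+nK\,b(K), \tag{1.3}$$
up to absolute constants and at most a factor $\log(2m)$ in the first term. The upper bound (Corollary 3.8) holds for all $m$, $n$ and $\epsilon$, and the method needs neither $L_J$ nor $J_{max}$. The lower bound (Theorem 4.1) holds for all randomized algorithms when $m\ge2$, $K\ge C_0$ and $n\ge C_0\log^2(mK)$, where $C_0$ is an absolute constant.

The table gives the bounds divided by $m$, that is, in the units of [6].

| Method | Range | Equivalent full evaluations |
|---|---|---|
| DFO-GN [6] | all $m$ | $n^4\epsilon^{-2}$ |
| Best later bounds [8, 9, 12] | all $m$ | $n\epsilon^{-2}$ |
| DFO-RS | $m\le n$ | $nK$ |
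| DFO-RS | $n\le m\le nK$ | $nK\sqrt{n/m}+K^{2/3}\log (2m)$ |
| DFO-RS | $m\ge nK$ | $n^2K^{3/2}/m+K^{2/3}\log (2m)$ |
| DFO-RS | $m\ge n^3K^{5/4}$ | $K^{2/3}\propto\epsilon^{-4/3}$ |

**Relevant existing literature.** The dependence on $n$ in [6] has been reduced several times. Chaudhry and Scheinberg [9] obtain $O(n^2\epsilon^{-2})$ objective evaluations for a geometry-correcting interpolation method; see also [10]. The order $n\epsilon^{-2}$ is attained with finite-difference models [9, 12], also for composite objectives [11], and with random subspaces [8, 9], following [7]. Steepest descent with forward differences needs $O(nK)$ objective evaluations. For general smooth objectives, Xia and Yuan [20] prove that this order is optimal when the dimension is at least of order $K\log K$.

Menickelly and Wild [17] propose a derivative-free trust-region method that evaluates an importance-sampled subset of the residuals. Theirs is the closest setting to ours. Sketching and sampling have also been used to reduce the cost of Gauss-Newton iterations [3, 5]. Zeroth-order variance-reduced methods for finite sums [14, 15] need $O(mn+n\sqrt m\,\bar Lf(x_0)\epsilon^{-2})$ evaluations, where $\bar L$ is at best a mean-square smoothness constant of the summands $\frac m2r_i^2$. Under our assumptions $\bar L$ can have order $\sqrt m\,L_{\nabla f}$, as happens when only one residual is nonzero. In the worst case their bound is thus $mnK$ again.

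Our method uses several known tools. Recursive gradient estimates come from [18], their combination with normalized steps from [14], and their nesting from [21]. Sampling matrix products by squared norms goes back to [13]. Bounding row norms with a few Gaussian vectors, at the price of polynomial distortion, is an idea from [16].

Our lower bound uses the hidden directions and soft projection of Carmon et al. [4]. As in [20], exact values are reduced to linear measurements; recursively assembled hard instances also appear there. For gradient oracles, $\epsilon^{-2}$ lower bounds are known in fixed dimension [22].

**Further details of contributions.** Sampling the sum $\nabla f=\sum_i r_i\nabla r_i$ efficiently requires knowing which residuals are large. Finding this out at every step would cost $mK$ evaluations. We evaluate $r$ in full only about once in $K^{1/3}$ steps, and in between we clip each residual to the range that its linear model allows. Clipping causes only a third-order error in the gradient. The clipped residuals can also be importance-sampled without forming the linear models, which keeps the factor $n$ out of the first term of (1.3).

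For the lower bound, we build one scalar function with a long chain of hidden directions and embed it in a least-squares problem in two ways, one for each term of (1.3).

**Structure of paper.** Section 2 describes DFO-RS, and Section 3 bounds its complexity. Section 4 proves the lower bounds, using a construction given in Appendix A. Section 5 discusses the limits of the results.

## 2 DFO-RS Algorithm

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $B(x,\Delta)$ for a closed ball. Put $\nu:=\min(m,n)$, so that $\|M\|_F^2\le\nu\|M\|^2$ for $m\times n$ matrices. The letters $C,c$ and the notation $O(\cdot)$ refer to positive absolute constants.

### 2.1 Linear Residual Models

Fix $h>0$. Let $j_i(x)$ be the gradient of the linear interpolant of $r_i$ at $x,x+he_1,\dots,x+he_n$, and let $\tilde J(x)$ have rows $j_i(x)^\top$. One row costs $n+1$ evaluations, and rows are computed only when needed.

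The method keeps a *base point* $y$ at which $r(y)$ is known. For $x\in B(y,\Delta)$, put $E:=\tilde J(x)-\tilde J(y)$ and $\rho:=r(x)-r(y)$. Then
$$\tilde J(x)^\top r(x)=\tilde J(y)^\top r(y)+\big[E^\top r(y)+\tilde J(y)^\top\rho\big]+E^\top\rho. \tag{2.1}$$
The last term may be concentrated on a few residuals that cannot be recognized at $y$. Given numbers $\sigma_i\ge0$, let $c_i(x)$ be the projection of $\rho_i$ onto $[-\sigma_i\Delta,\sigma_i\Delta]$. We estimate the three terms of
$$\bar g(x):=\tilde J(y)^\top r(y)+\big[E^\top r(y)+\tilde J(y)^\top\rho\big]+E^\top c(x) \tag{2.2}$$
separately.

### 2.2 Sampling Framework

Given vectors $z_i$ and intensities $\lambda_i\ge0$, draw fresh independent uniform variables $U_1,\dots,U_m$ on $[0,1]$ and set
$$\mathcal S(z_i;\lambda_i):=\sum_{i:\,U_i<\lambda_i}\frac{z_i}{\min(1,\lambda_i)}.$$
Only the selected $z_i$ are computed, and their expected number is $\sum_i\min(1,\lambda_i)$. If $z_i=0$ whenever $\lambda_i=0$, then independence gives
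$$\mathbb E\,\mathcal S=\sum_iz_i,\qquad \mathbb E\Big\|\mathcal S-\sum_iz_i\Big\|^2\le\sum_{i:\,\lambda_i>0}\frac{\|z_i\|^2}{\lambda_i}. \tag{2.3}$$

### 2.3 Row Norm Bounds

**Definition 2.1.** The vector $\sigma$ is *valid* at $y$ if $\sigma_i\ge\|j_i(y)\|$ for all $i$.

We compute $\sigma$ in one of two ways. The *direct* rule forms $\tilde J(y)$ and sets $\sigma_i=\|j_i(y)\|$.

The *probing* rule uses only $n_p$ full evaluations, where the integer $n_p\ge4$ is a parameter. Draw a standard Gaussian matrix $\Gamma\in\mathbb R^{n\times n_p}$ and put $h':=h/(1+\|\Gamma\|_F^2)$. Let $P\in\mathbb R^{m\times n_p}$ have columns $(r(y+h'\Gamma e_l)-r(y))/h'$ and rows $P_i$. Set
$$\sigma_i:=\sqrt{\theta/n_p}\,\|P_i\|+m^{-1/2},\qquad \theta:=e\,(400m)^{4/n_p}. \tag{2.4}$$

### 2.4 Full Algorithm Specification

DFO-RS consists of runs, each based on a guess $\hat K$ for $K$. A run works with the rescaled residual $z\mapsto r(x_0+\ell z)/R$, where $\ell:=R^2/(\epsilon\sqrt{\hat K})$, for which we keep the notation $r$. In these units $x_0=0$, $\|r(x_0)\|=1$, and the tolerance is $\hat\epsilon:=\hat K^{-1/2}$.

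Let $q$ be the largest power of two not exceeding $b(\hat K)/\nu=\min\{\sqrt{m/\nu},\sqrt{\hat K}\}$. Let $p$ be the largest power of two not exceeding $\min\{q,\hat K^{1/3}\}$, so that $p$ divides $q$. Put
$$N:=2000\hat K,\qquad \delta:=\hat\epsilon/2000,\qquad \Delta:=p\delta,\qquad h:=\delta/\sqrt{\theta mn}.$$

**Algorithm 1 (one run of DFO-RS).** For $k=0,\dots,N-1$:

1. *Base Phase,* if $p$ divides $k$. Let $y^-$ be the previous base point, if any. Set $y=x_k$ and evaluate $r(y)$. Stop if $\|r(y)\|>2$. Compute $\sigma$ by the direct rule if $m\le\nu\hat K^{2/3}$ or $n_p\ge n$, and by probing otherwise. Set $g^{(2)}=0$. If $q$ divides $k$, set
$$g^{(1)}=\mathcal S\big(r_i(y)j_i(y);\ \nu r_i(y)^2/\delta^2\big). \tag{2.5}$$
Otherwise, add to $g^{(1)}$ the vector
$$\mathcal S\Big(r_i(y)j_i(y)-r_i(y^-)j_i(y^-);\ \nu pq\big[r_i(y)^2+(r_i(y)-r_i(y^-))^2/\Delta^2\big]\Big). \tag{2.6}$$

2. *Tracking Phase,* if $p$ does not divide $k$. Add to $g^{(2)}$ the vector
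$$\mathcal S\Big(r_i(y)\big[j_i(x_k)-j_i(x_{k-1})\big]+\big[r_i(x_k)-r_i(x_{k-1})\big]j_i(y);\ p\big[\nu r_i(y)^2+\sigma_i^2\big]\Big). \tag{2.7}$$

3. *Clipping Phase.* Set
$$g^{(3)}=\mathcal S\big(c_i(x_k)[j_i(x_k)-j_i(y)];\ \nu p\,c_i(x_k)^2/\Delta^2\big). \tag{2.8}$$
These intensities are unknown in advance but are at most $\nu p\sigma_i^2$. To decide whether $i$ is selected, evaluate $r_i(x_k)$ only if $U_i<\nu p\sigma_i^2$.

4. *Step.* Put $g_k=g^{(1)}+g^{(2)}+g^{(3)}$ and $x_{k+1}=x_k-\delta g_k/\|g_k\|$, with $x_{k+1}=x_k$ if $g_k=0$.

Define
$$W(\hat K):=\min(n_p,n)\,m\hat K^{2/3}+\theta\,n\hat K\,b(\hat K). \tag{2.9}$$
DFO-RS performs independent runs from $x_0$ with $\hat K=1,2,4,\dots$. It abandons a run that is about to exceed $30C_WW(\hat K)$ evaluations, where $C_W$ is the absolute constant in Lemma 3.6.

## 3 Convergence and complexity results

We first show that $g_k$ is accurate when the guess is large enough. We then show that such a run finds an approximate critical point, and count its evaluations.

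### 3.1 Sampled Gradients are Accurate

Our smoothness conditions are those of [6, Assumption 3.1], imposed on a level set.

**Assumption 3.1.** The map $r$ is $C^1$. On $\mathcal B:=\{x:\|r(x)\|\le3R\}$, its Jacobian is $L_J$-Lipschitz and satisfies $\|J\|\le J_{max}$.

Up to and including Lemma 3.6, we suppose that Assumption 3.1 holds and consider one run with $\hat K\ge K$, in rescaled units and without the evaluation cap. In these units $L_J+J_{max}^2\le K/\hat K\le1$. We also have
$$\Delta\le1/2000,\qquad \Delta^3\le\hat K\delta^3\le\delta/4. \tag{3.1}$$
If $\|r(y)\|\le2$, then $B(y,1)\subset\mathcal B$, because $\|r\|$ grows at rate at most one along a segment inside $\mathcal B$. Every point used by the run lies in such a ball.

**Lemma 3.2.** *Let $\|r(y)\|\le2$ and $x,x'\in B(y,\Delta)$. Then*
$$\|\tilde J(x)-J(x)\|_F\le\frac{\delta}{2\sqrt m},\qquad\|\tilde J(x)\|\le2,\qquad\|\tilde J(x)-\tilde J(x')\|\le\|x-x'\|+\delta. \tag{3.2}$$
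*If $\sigma$ is valid at $y$, then $\|\bar g(x)-\nabla f(x)\|\le2\delta$.*

*Proof.* By Taylor's theorem, each column of $\tilde J(x)-J(x)$ has norm at most $h/2$. This gives the first bound in (3.2), and the other two follow from it.

Put $s=x-y$. Validity gives $|j_i(y)^\top s|\le\sigma_i\Delta$. Since $c_i(x)$ is the point of $[-\sigma_i\Delta,\sigma_i\Delta]$ nearest to $\rho_i$,
$$\|\rho-c(x)\|\le\|\rho-\tilde J(y)s\|\le\tfrac12\Delta^2+\tfrac12\delta\Delta\le\Delta^2 .$$
Comparing (2.1) with (2.2), and using $\|E\|\le2\Delta$ and (3.1), we obtain
$$\|\bar g(x)-\nabla f(x)\|\le\|E\|\,\|\rho-c(x)\|+\|\tilde J(x)-J(x)\|\,\|r(x)\|\le2\Delta^3+\tfrac32\delta\le2\delta.\qquad\square$$

**Lemma 3.3.** *With probability at least $29/30$, every $\sigma$ computed in the run is valid. Conditionally on the history before it is computed, each $\sigma$ satisfies $\mathbb E\|\sigma\|^2\le9\theta\nu$.*

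*Proof.* The direct rule is always valid and gives $\|\sigma\|^2\le4\nu$.

For the probing rule, Taylor's theorem gives $\|P-J(y)\Gamma\|_F\le h'\|\Gamma\|_F^2/2\le h/2$. Hence
$$\mathbb E\|\sigma\|^2\le3\big(\theta\|J(y)\|_F^2+\theta h^2+1\big)\le9\theta\nu.$$
The variable $\|\Gamma^\top\nabla r_i(y)\|^2$ is $\|\nabla r_i(y)\|^2$ times a $\chi^2_{n_p}$ variable. Chernoff's bound gives
$$\mathbb P(\chi^2_{n_p}<n_p/\theta)\le(e/\theta)^{n_p/2}=(400m)^{-2}.$$
Outside this event, (3.2) yields
$$\sigma_i\ge\|\nabla r_i(y)\|-\tfrac12\sqrt\theta\,h+m^{-1/2}\ge\|\nabla r_i(y)\|+\tfrac12m^{-1/2}\ge\|j_i(y)\|.$$
Probing is used only if $m>\nu\hat K^{2/3}$, and then $p>\hat K^{1/3}/2$. The run therefore has at most $\lceil N/p\rceil\le4001m$ base points. A union bound over these and the $m$ rows gives a failure probability of at most $4001/400^2<1/30$. $\square$

For the analysis, we also halt the run as soon as it computes an invalid $\sigma$. Let $\tau\le N$ be the number of steps that it then takes. Put $\varepsilon_k:=\|g_k-\nabla f(x_k)\|$ for $k<\tau$, and $\varepsilon_k:=0$ otherwise.

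**Lemma 3.4.** *For every $k$, we have $\mathbb E\,\varepsilon_k\le10\delta$.*

*Proof.* We bound the variance of each call of $\mathcal S$, conditionally on everything before it, using (2.3) and (3.2). In every call, $\lambda_i=0$ implies $z_i=0$.

In (2.5), the variance is at most $\delta^2\|\tilde J(y)\|_F^2/\nu\le4\delta^2$.

In (2.6), write $z_i=r_i(y)[j_i(y)-j_i(y^-)]+[r_i(y)-r_i(y^-)]j_i(y^-)$. By the Cauchy-Schwarz inequality and $\|y-y^-\|\le\Delta$, the variance is at most
$$\frac{\|\tilde J(y)-\tilde J(y^-)\|_F^2+\Delta^2\|\tilde J(y^-)\|_F^2}{\nu pq}\le\frac{8\Delta^2}{pq}=\frac{8p\delta^2}{q}.$$

In (2.7), validity and the Cauchy-Schwarz inequality bound the variance by
$$\frac1p\Big(\frac{\|\tilde J(x_k)-\tilde J(x_{k-1})\|_F^2}{\nu}+\|r(x_k)-r(x_{k-1})\|^2\Big)\le\frac{5\delta^2}{p}.$$

In (2.8), the variance is at most $\Delta^2\|E\|_F^2/(\nu p)\le4\Delta^4/p=4\Delta^3\delta\le\delta^2$.

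If every call returned its mean, then by telescoping $g^{(1)},g^{(2)},g^{(3)}$ would equal the three terms of $\bar g(x_k)$. Their errors are therefore sums of martingale differences, which we set to zero after the run halts. The error in $g^{(1)}$ comes from one call (2.5) and fewer than $q/p$ calls (2.6). The error in $g^{(2)}$ comes from fewer than $p$ calls (2.7). The three errors thus have second moments at most $12\delta^2$, $5\delta^2$ and $\delta^2$. With Lemma 3.2,
$$\mathbb E\,\varepsilon_k\le(\sqrt{12}+\sqrt5+1+2)\delta\le10\delta.\qquad\square$$

### 3.2 Convergence of a Run

**Theorem 3.5.** *With probability at least $14/15$, the run takes all $N$ steps and*
$$\frac1N\sum_{k<N}\|\nabla f(x_k)\|<\hat\epsilon.$$

*Proof.* On $B(y,\Delta)$, the gradient $\nabla f=J^\top r$ is Lipschitz with constant $3L_J+J_{max}^2\le4$. For $k<\tau$, it follows that
$$f(x_{k+1})\le f(x_k)-\delta\|g_k\|+\delta\varepsilon_k+2\delta^2\le f(x_k)-\delta\|\nabla f(x_k)\|+2\delta\varepsilon_k+2\delta^2 .$$
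By Lemmas 3.3 and 3.4 and Markov's inequality, with probability at least $14/15$ all the $\sigma$ are valid and $\sum_k\varepsilon_k\le300N\delta$. On this event, using $f(x_0)=1/2$ and $N\delta^2=1/2000$,
$$f(x_\tau)+\delta\sum_{k<\tau}\|\nabla f(x_k)\|\le\tfrac12+602N\delta^2<1 .$$
In particular $\|r(x_\tau)\|<2$, so the run did not stop early and $\tau=N$. The result follows from $f\ge0$ and $N\delta=1/\hat\epsilon$. $\square$

### 3.3 Worst-Case Complexity

**Lemma 3.6.** *The expected number of evaluations in the run is at most $C_WW(\hat K)$, for an absolute constant $C_W$.*

*Proof.* Each selected index costs at most $3(n+1)$ evaluations. We use $\|r(y)\|\le2$, $\|r(y)-r(y^-)\|\le\Delta$, $\|c(x_k)\|\le\|\rho\|\le\Delta$ and Lemma 3.3 to obtain the following bounds.

| Call | Number of calls | Expected indices per call |
|---|---|---|
| (2.5) | $O(\hat K/q)$ | $\min(m,4\nu/\delta^2)=O(\nu q^2)$ |
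| (2.6) | $O(\hat K/p)$ | $5\nu pq$ |
| (2.7) | $O(\hat K)$ | $p(4\nu+9\theta\nu)$ |
| (2.8) | $O(\hat K)$ | $\nu p$ |

Deciding the selection in (2.8) takes a further $\nu p\,\mathbb E\|\sigma\|^2\le9\theta n\nu p$ evaluations per step in expectation. Since $p\le q$ and $\nu q\le b(\hat K)$, these costs add up to $O(\theta n\hat Kb(\hat K))$.

It remains to count the full evaluations at base points. If $m>\nu\hat K^{2/3}$, there are $O(\hat K^{2/3})$ base points, each costing $(1+\min(n_p,n))m$ evaluations. Otherwise $p=q>\frac12\sqrt{m/\nu}$, and the base points cost $O(mn\hat K/q)=O(n\hat K\nu q)$ in total. $\square$

We now return to the original units.

**Theorem 3.7.** *Suppose Assumption 3.1 holds. Then DFO-RS almost surely generates an iterate with $\|\nabla f\|<\epsilon$. The expected number of evaluations until it does so is*
$$O\big(\min(n_p,n)\,mK^{2/3}+m^{4/n_p}\,nK\,b(K)\big).$$

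*Proof.* Consider a run with $\hat K\ge K$. By Lemma 3.6 and Markov's inequality, it is abandoned with probability at most $1/30$. By Theorem 3.5, it therefore produces the required iterate with probability at least $9/10$, independently of the earlier runs.

Every run costs at most $30C_WW(\hat K)$, and $2^{2/3}W(\hat K)\le W(2\hat K)\le2^{3/2}W(\hat K)$. The runs with $\hat K<K$ thus cost $O(W(K))$ together. The expected cost of the others, up to the first success, is
$$O(W(K))\sum_{l\ge0}\big(2^{3/2}/10\big)^l=O(W(K)).$$
Finally, $\theta=O(m^{4/n_p})$. $\square$

Two choices of $n_p$ give the bounds announced in Section 1.

**Corollary 3.8.** *Suppose Assumption 3.1 holds. With $n_p=\lceil4\log(400m)\rceil$, the expected number of evaluations is*
$$O\Big(\min\{n,\log(2m)\}\,mK^{2/3}+nK\min\{m,\sqrt{mn},\,n\sqrt K\}\Big),$$
*which is always $O(mnK)$. With $n_p=12$ and $m\ge n^3K^{5/4}$, it is $O(mK^{2/3})$.*

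*Proof.* In the first case $m^{4/n_p}\le e$. In the second, $m^{1/3}nKb(K)\le m^{1/3}n^2K^{3/2}\le mK^{2/3}$. $\square$

**Remark 3.9.** As in [6], we count evaluations until the first $\epsilon$-critical iterate. If a bound $\hat K\ge K$ is known, Theorem 3.5 also controls the gradient at an iterate drawn uniformly from one run. Evaluating one residual at every iterate adds only $O(\hat K)$ evaluations to a run, so we may regard the iterates as evaluation points when comparing with Section 4.

## 4 Lower Bounds

Let $\mathcal R(R,L)$ be the set of $C^1$ maps $r:\mathbb R^n\to\mathbb R^m$ with bounded level sets, $\|r(0)\|\le R$ and $RL_J+J_{max}^2\le L$, where $L_J$ and $J_{max}$ are taken over all of $\mathbb R^n$. An algorithm knows $R$, $L$ and $\epsilon$. It chooses pairs $(i,x)$ adaptively and without restriction, and receives the exact values $r_i(x)$. An output point is counted as a further query, and we may assume that the algorithm never stops.

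**Theorem 4.1.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $m\ge2$, $K=LR^2/\epsilon^2\ge C_0$ and $n\ge C_0\log^2(mK)$.*

*(a) For every randomized algorithm there is $r\in\mathcal R(R,L)$ such that, with probability at least $3/4$, we have $\|\nabla f\|\ge\epsilon$ at the points of its first $c_0\big(mK^{2/3}+nKb(K)\big)$ evaluations.*

*(b) If the algorithm is deterministic, or uses only full evaluations, the same holds for its first $c_0mnK$ evaluations.*

Replacing $r$ by $\alpha r(\cdot/\ell)$ maps $(R,L,\epsilon)$ to $(\alpha R,\alpha^2L/\ell^2,\alpha^2\epsilon/\ell)$ and preserves $LR^2/\epsilon^2$. It therefore suffices to construct instances for any parameters $(\bar R,\bar L,\bar\epsilon)$ with $\bar K:=\bar L\bar R^2/\bar\epsilon^2\le K$. By averaging, for (a) it also suffices to give a random instance that defeats each deterministic algorithm with probability at least $3/4$. We treat the two terms in (a) separately; the larger one gives the result.

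### 4.1 A Chain of Hidden Directions

Let $T$ be a power of two with $2\le T\le K$. Split $x$ into $2\log_2T$ blocks of dimension $d':=\lfloor n/(4\log_2T)\rfloor$ and one block $x^{(0)}$ of dimension $d\ge n/2\ge d'$. The hypothesis on $n$ gives
$$d'\ge\sqrt{C_0n}/12\ge\sqrt{C_0}\,\log(mnK)/24 .$$
Probabilities bounded by $C(mnK)^3e^{-cd'}$ can thus be made as small as we wish by increasing $C_0$. We call them *negligible*.

The construction has an ordered list of $3T-2$ hidden vectors, each attached to a block. The list contains $T$ *leaves* $v_1,\dots,v_T$, in this order, which are attached to $x^{(0)}$ and satisfy $0.9\le\|v_t\|\le1.1$. It begins with $v_1$. The other entries are unit vectors, called *keys*.

A point *hits* a hidden vector $\xi$ if the corresponding block $z$ of the point satisfies $\xi^\top z>\|z\|/4$. A point is *$t$-blind* if it hits neither $v_t$ nor any later entry of the list, and *blind* if it is $t$-blind for some $t$. Put $\psi(z):=z/\sqrt{1+\|z\|^2}$. In this section $\psi$ stands for $\psi(x^{(0)})$.

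**Lemma 4.2.** *The list can be arranged so that, for every choice of the hidden vectors, there are smooth maps $F:\mathbb R^n\to\mathbb R$ and $\zeta:\mathbb R^n\to\mathbb R^T$, with $\|\zeta\|\equiv1$, that have the following properties.*

*(i) $F$ is coercive, $F(0)\le0$, $F\ge-CT$, $\|\nabla F\|\le C\sqrt T$ and $\|\nabla^2F\|\le C$. The first two derivatives of $\zeta$ have operator norm at most $C$.*

*(ii) $\|\nabla F\|\ge1/2$ at all blind points.*

*(iii) Put $\tilde F:=F+100\sum_t\zeta_t^2\,v_t^\top\psi$. For each $t$ there are maps $\tilde F^t$ and $\zeta^t$, determined by the entries preceding $v_t$, that agree with $\tilde F$ and $\zeta$ at all $t$-blind points. Moreover, $\zeta^t_l\equiv0$ for $l>t$.*

*Proof.* See Appendix A. $\square$

By the Cauchy-Schwarz inequality, the first and second derivatives of $(\zeta_t^2)_t$ along unit directions have $\ell_1$ norm at most $C$. In particular, $\tilde F-F$ and its first two derivatives are bounded by $C$.

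We use three standard estimates.

- A uniform unit vector $\xi\in\mathbb R^l$ satisfies $\mathbb P(\xi^\top z>\|z\|/4)\le e^{-l/32}$ for fixed $z$ [2, Lemma 2.2]. The same bound holds for $\xi\sim N(0,I/l)$.
- If $\xi\sim N(0,I/l)$, then $0.9\le\|\xi\|\le1.1$ with probability at least $1-2e^{-cl}$ [19, Theorem 3.1.1].
- An $m'\times l$ standard Gaussian matrix $X$ satisfies $\|X^\top X-m'I\|\le C(\sqrt{m'l}+l)$ with probability at least $1-2e^{-l}$ [19, Theorem 4.6.1 and its proof].

### 4.2 Hiding Each Direction in a Sum of Residuals

**The instance.** Let $1\le m'\le m-1$ and $\gamma:=1+\sqrt{m'/n}$, and suppose that $\gamma\le T$. Let $u:=(1,\dots,1)^\top/\sqrt{m'}$. Draw independent uniform keys, and matrices $G_1,\dots,G_T\in\mathbb R^{m'\times d}$ with independent $N(0,1/d)$ entries. Set $v_t:=G_t^\top u$.

Apply the estimates above to each $v_t$ and to each pair $\sqrt d\,[G_t\ G_l]$. Except with negligible probability,
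$$0.9\le\|v_t\|\le1.1,\qquad\big\|G_t^\top G_l-\mathbf 1_{t=l}\tfrac{m'}dI\big\|\le C\gamma\qquad\text{for all }t,l, \tag{4.1}$$
and hence $\|G_t\|\le C\gamma$. If (4.1) fails, we use any fixed instance in the class. Otherwise, put
$$Y:=-100\sum_t\zeta_t^2G_t\psi,\qquad V:=10^4\,\frac{m'}d\,\|\psi\|^2\sum_t\zeta_t^4,$$
$$r:=\Big(\Omega u+Y,\ \sqrt{\Omega^2+2\Omega\tilde F-V},\ 0,\dots,0\Big), \tag{4.2}$$
where $\Omega:=C_1T$ for a large absolute constant $C_1$. Since $u^\top Y=F-\tilde F$,
$$f=\Omega^2+\Omega F+\tfrac12\big(\|Y\|^2-V\big),\qquad \|Y\|^2-V=10^4\sum_{t,l}\zeta_t^2\zeta_l^2\,\psi^\top\big(G_t^\top G_l-\mathbf 1_{t=l}\tfrac{m'}dI\big)\psi .$$
By (4.1), the gradient of $\|Y\|^2-V$ has norm at most $C\gamma\le\Omega/2$. Hence $\|\nabla f\|\ge\bar\epsilon:=\Omega/4$ at blind points. Also $\|r(0)\|\le\bar R:=2\Omega$.

The first two derivatives of $Y$ are $O(\gamma)$, while $V$ and its first two derivatives are $O(\gamma^2)$. For large $C_1$, the radicand in (4.2) is at least $\Omega^2/2$. Its gradient is $O(\Omega(\sqrt T+\gamma))$ and its Hessian is $O(\Omega\gamma)$. Therefore $J_{max}=O(\sqrt T+\gamma)$ and $L_J=O(\gamma)$, which gives $\bar K\le C_2\gamma T$ for an absolute constant $C_2\ge1$.

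**Lemma 4.3.** *Let $S:=\lceil m'd/256\rceil$. Except with negligible probability, the first $TS$ queries of a deterministic algorithm applied to (4.2) are blind.*

*Proof.* Split the queries into $T$ consecutive groups of size $S$. Consider a surrogate run in which the queries of group $t$ are answered by (4.2) with $\tilde F^t,\zeta^t$ in place of $\tilde F,\zeta$, and by zero if this expression is undefined. Suppose that (4.1) holds and that, for every $t$, the surrogate queries of group $t$ are $t$-blind. Then all the answers are correct, and the surrogate run is the true run. It remains to bound the probability that a surrogate query in group $t$ is not $t$-blind.

Such a query is independent of the entries after $v_t$, so it hits each of them with probability at most $e^{-d'/32}$.

For $v_t$ itself, condition on $G_1,\dots,G_{t-1}$ and on the keys preceding $v_t$. This fixes the earlier groups. A query $(i,x)$ in group $t$ reveals at most $(G_tx^{(0)})_i$ if $i\le m'$, and nothing otherwise. We reveal this number and orthogonalize within each row. The $l$-th query then reveals $g_l=\sqrt d\,(G_tz_l)_{i_l}$, where $z_l$ is determined by the past and is either zero or a unit vector orthogonal to the earlier ones in row $i_l$. Given the past, $g_l$ is standard normal whenever $z_l\ne0$.

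After $j<S$ queries, the conditional law of $v_t$ is therefore $N(\mu,I/d-\Sigma)$, where
$$\mu=\sum_{l\le j}\frac{g_lz_l}{\sqrt{m'd}},\qquad\Sigma=\sum_{l\le j}\frac{z_lz_l^\top}{m'd}\preceq \frac Id,\qquad\operatorname{tr}\Sigma\le\frac1{256}.$$
We bound $\mu$ by the method of mixtures (see [1]). For fixed $a\in\mathbb R^d$, the quantity $\exp(a^\top\mu-\frac12a^\top\Sigma a)$ is a martingale in $j$ with mean one. Averaging over $a\sim N(0,dI)$ gives
$$\mathbb E\Big[\det(I+d\Sigma)^{-1/2}\exp\big(\tfrac d2\,\mu^\top(I+d\Sigma)^{-1}\mu\big)\Big]=1 .$$
Here $I+d\Sigma\preceq2I$ and $\det(I+d\Sigma)\le e^{d/256}$. Thus $\mathbb E\,e^{d\|\mu\|^2/4}\le e^{d/512}$, and $\mathbb P(\|\mu\|>1/8)\le e^{-d/512}$.

If $\|\mu\|\le1/8$, the next query hits $v_t$ with conditional probability at most $e^{-d/128}$, by the Gaussian tail bound. A union bound over at most $Kmn$ queries and $3K$ hidden vectors completes the proof. $\square$

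Now choose $m':=\min\{m-1,\lfloor nK/(8C_2)\rfloor\}$, and let $T$ be the largest power of two not exceeding $K/(C_2\gamma)$. For large $C_0$, we have $m'\ge c\min(m,nK)$ and $2C_2\gamma^2\le4C_2+K/2\le K$. Hence $T\ge\gamma>1$ and $\bar K\le K$. Finally,
$$TS\ge c\,nKm'/\gamma\ge c\,nK\min\{m',\sqrt{m'n}\}\ge c\,nK\,b(K).$$
This gives the second term in Theorem 4.1(a).

### 4.3 Hiding Each Direction in a Single Residual

If $m<K^{2/3}$, then $nKb(K)\ge K\sqrt m\ge mK^{2/3}$, and (a) is already proved. Assume from now on that $m\ge K^{2/3}$.

**The instance.** Suppose that $T\le m/2$. Draw all the hidden vectors independently and uniformly from their unit spheres. Independently, draw distinct indices $i_1,\dots,i_T$ uniformly from $\{1,\dots,m-1\}$. Take $\Omega=CT$ large enough that $\tilde F+\Omega\ge T$, and put
$$r_{i_t}:=\sqrt T\,\zeta_t\sqrt{200-100\,v_t^\top\psi},\qquad r_m:=\sqrt{T(\tilde F+\Omega)}, \tag{4.3}$$
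with all other residuals zero. Then $f=\frac T2(F+200+\Omega)$. So $\|r(0)\|\le\bar R:=CT$, and $\|\nabla f\|\ge\bar\epsilon:=T/4$ at blind points.

The functions $\sqrt{200-100\,v_t^\top\psi}$ and their first two derivatives are uniformly bounded. By Lemma 4.2(i), the first two derivatives of $(r_{i_t})_t$ are therefore $O(\sqrt T)$. The residual $r_m$ has gradient $O(\sqrt T)$ and Hessian $O(1)$. Hence $\bar K\le C_3T^{3/2}$, where we may take $C_3\ge3$.

Let $T$ be the largest power of two not exceeding $(K/C_3)^{2/3}$. Then $\bar K\le K$ and $2\le T\le m/2$.

**Lemma 4.4.** *With probability at least $3/4$, the first $mT/128$ queries of a deterministic algorithm applied to (4.3) are blind.*

*Proof.* Consider a surrogate run in phases. In phase $t$, answer by (4.3) with $\tilde F^t,\zeta^t$ in place of $\tilde F,\zeta$. In particular, all rows other than $i_1,\dots,i_t,m$ return zero. The phase ends with its first query to row $i_t$.

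Whether a given query belongs to phase $t$, and if so its location, is determined by the indices and by the entries preceding $v_t$. By a union bound, except with negligible probability, each of the first $mT$ queries that belongs to a phase $t$ is $t$-blind. These queries then receive the true answers.

Next, condition on all the hidden vectors and on $i_1,\dots,i_{t-1}$. Until it ends, phase $t$ follows a fixed sequence of queries, while $i_t$ is uniform on $m-t\ge m/2$ indices. So the phase ends within $m/64$ queries with probability at most $1/32$. By Markov's inequality, with probability at least $15/16$, fewer than $T/2$ phases end this quickly. In that case the first $mT/128$ queries all belong to phases $1,\dots,T$. $\square$

Since $T\ge cK^{2/3}$, this completes the proof of Theorem 4.1(a).

### 4.4 Deterministic Methods and Full Evaluations

*Proof of Theorem 4.1(b).* For full evaluations, apply (a) with two residuals and append $m-2$ zero residuals. A full evaluation can then be simulated by two evaluations. Hence $cnK$ full evaluations are needed, at a cost of $cmnK$.

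For a deterministic algorithm, use (4.2) with $m'=m-1$, with $V$ replaced by zero, and with matrices satisfying $\|G_t\|\le1$. The estimates following (4.2) then hold with $\gamma=1$, so we may take $T\ge cK$. We choose the hidden data during the run.

Answer the $S$ queries of group $t$ as in the surrogate run of Lemma 4.3, but with $G_t$ replaced by zero. Let $\Pi_i$ project onto the orthogonal complement of the blocks $x^{(0)}$ queried in row $i$ during this group. For a unit vector $z$, let $G_t$ have rows $(\Pi_iz)^\top/\sqrt{m'}$. This matrix is consistent with the answers, and $\|G_t\|\le\|G_t\|_F\le1$. Moreover, $v_t=\bar\Pi z$, where $\bar\Pi$ is the average of the $\Pi_i$, and
$$\operatorname{tr}(I-\bar\Pi)\le S/m'\le d/128.$$
For uniform $z$, Markov's inequality gives $1\ge\|v_t\|\ge z^\top\bar\Pi z\ge0.9$ with probability above $0.9$. Since $\|\bar\Pi\|\le1$, the probability that any query made so far hits $v_t$ is negligible.

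We can therefore fix a $z$ for which $v_t$ has an admissible norm and has not been hit. In the same way, fix the keys up to the next leaf, or to the end of the list, so that none of them has been hit. At the end of this process, every query in group $t$ is $t$-blind and was answered correctly. There are $TS\ge cmnK$ such queries. $\square$

## 5 Concluding Remarks

Corollary 3.8 and Theorem 4.1 identify (1.3) as the evaluation complexity of derivative-free nonlinear least squares. Within the range of Theorem 4.1, the two bounds agree up to absolute constants if $m\ge n^3K^{5/4}$ or $nKb(K)\ge mK^{2/3}\log(2m)$. In between, they differ by at most a factor of order $\log(2m)$. For fixed $m$ and $n$, the upper bound still grows like $\epsilon^{-2}$ as $\epsilon\to0$. The exponent $4/3$ describes problems in which $m$ is large compared with $n$ and $K$.

The improvement on $mnK$ needs $m$ to be much larger than $n$. It also needs randomization and access to individual residuals. Theorem 4.1 shows that none of these three requirements can be removed.

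Our analysis assumes exact evaluations, takes $\epsilon$ as an input and does not count arithmetic. We have not optimized the constants or tested the method numerically, and we prove no analogue of the limit theorem [6, Theorem 3.13]. It remains open whether the logarithm can be removed, and whether the lower bound extends to fixed dimension.

## A Proof of Lemma 4.2

We start from a function with one leaf and repeatedly double the number of leaves. Let $\omega(y):=\sqrt{1+\|y\|^2}$, so that $\nabla\omega=\psi$ and $\psi'=(I-\psi\psi^\top)/\omega$. The first two derivatives of $\psi$ are bounded independently of the dimension.

**Lemma A.1.** *Let $0.9\le\|v\|\le1.1$, $\kappa\ge100$ and $\|\psi(y)-\kappa\psi'(y)v\|<1/2$. Then $\omega(y)\le(4\kappa)^{1/3}$ and $v^\top\psi(y)>3/4$.*

*Proof.* The hypothesis excludes $y=0$. With $\hat y=y/\|y\|$, it gives
$$\hat y^\top(\psi-\kappa\psi'v)=\|\psi\|-\kappa\,\hat y^\top v/\omega^3<1/2. \tag{A.1}$$
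If $\omega^3>4\kappa$, the left-hand side exceeds $0.99-1.1/4$, which contradicts (A.1). So $\omega\le(4\kappa)^{1/3}$, and
$$\|v-(v^\top\psi)\psi\|=\omega\|\psi'v\|\le\frac{3\omega}{2\kappa}<0.12 .$$
Thus $|v^\top\psi|\,\|\psi\|>0.78$, which gives $|v^\top\psi|>3/4$ and $\|\psi\|>1/2$. By (A.1), $v^\top\psi$ is positive. $\square$

At each stage we have a coercive function $U\ge0$ with $U(0)=0$, which does not depend on the hidden vectors. We say that $F$, with its list, has *type* $(H,\alpha,\alpha')$ if:

- (T1) $0\le U-F\le H$ everywhere;
- (T2) $F\le-H+\alpha$ wherever $\|\nabla F\|<1/2$;
- (T3) $F\ge-H+\alpha'$ at all points that do not hit the last entry of the list.

**One leaf.** On the block $x^{(0)}$, put $U=\omega-1$, $F_0=\omega-111-100\,v^\top\psi$ and $\zeta=1$. Then $F_0$ has type $(220,42,84)$. Properties (T1) and (T3) follow from the definitions. Property (T2) follows from Lemma A.1 with $\kappa=100$, since $400^{1/3}<7.4$.

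**Joining two functions.** Let $A$ and $B$ be functions of the same variables $x$, with the same $U$. Suppose that both have type $(H,\alpha,2a)$, where $\alpha\le3a/2$. Let $0<w\le a$ and $D\ge200w+\max\{0,\sup(B-A)\}$. Introduce a new block $y$ with a key $\xi$, and put $s:=\xi^\top\psi(y/w)\in(-1,1)$. If $\xi$ is not hit, then $s\le1/4$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\vartheta(s):=\tfrac\pi2\chi(4s-2),\qquad\beta:=\sin^2\vartheta,\qquad Q(s):=100\int_{-\infty}^s\chi(4t-1)\,dt,\qquad\phi(t):=\chi\Big(\frac{2(2a-H-t)}a\Big).$$
These functions have the following properties.

- $\beta$ is nondecreasing, equals $0$ for $s\le1/2$, and equals $1$ for $s\ge3/4$.
- $0\le Q\le100$, with $Q=0$ for $s\le1/4$ and $Q'=100$ for $s\ge1/2$.
- $\phi$ is nonincreasing, equals $1$ for $t\le-H+3a/2$, and equals $0$ for $t\ge-H+2a$.

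Put $A_s:=A-100w(1+s)\phi(A)$ and
$$F(x,y):=w\big(\omega(y/w)-1\big)-wQ(s)+(1-\beta)A_s+\beta\,(B-D). \tag{A.2}$$
Then (T1) holds with $U^+:=U+w(\omega(y/w)-1)$ and $H^+:=H+D+100w$. Since $A_s\ge-H-200w$, we also have
$$F+H^+\ge(1-\beta)(D-200w)+\beta\,(B+H). \tag{A.3}$$

To check (T2), differentiate (A.2):
$$\nabla_xF=(1-\beta)\big[1-100w(1+s)\phi'(A)\big]\nabla A+\beta\nabla B,\qquad\nabla_yF=\psi(y/w)-\kappa\,\psi'(y/w)\xi,$$
$$\kappa:=Q'+100(1-\beta)\phi(A)+\beta'\,(A_s-B+D)/w .$$
All three terms of $\kappa$ are nonnegative, and the square bracket is at least one.

Suppose that $\|\nabla F\|<1/2$. If $s\le1/2$, then $\beta=0$ and $\|\nabla A\|<1/2$, so $\phi(A)=1$ and $\kappa\ge100$. If $s>1/2$, then $\kappa\ge Q'=100$. In either case Lemma A.1 applies and gives $s>3/4$. Hence $\beta=1$, $\kappa=100$, $\omega(y/w)<7.4$ and $\|\nabla B\|<1/2$. It follows that $F\le7w-H+\alpha-D$. This proves (T2) with
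$$\alpha^+:=\alpha+107w. \tag{A.4}$$

Next, let $M$ and $\Lambda$ bound the gradients and Hessians of $A$ and $B$. Write the last three terms of (A.2) as $\Theta(A,B,s)$. Using $|A-B|\le H$ and $w\le a$, its partial derivatives satisfy
$$|\Theta_A|+|\Theta_B|\le1+Cw/a,\qquad|\Theta_{AA}|\le Cw/a^2,\qquad\Theta_{AB}=\Theta_{BB}=0,$$
$$|\Theta_{As}|+|\Theta_{Bs}|\le C,\qquad|\Theta_s|+|\Theta_{ss}|\le CH^+ .$$
Since $\|\nabla s\|\le1/w$ and $\|\nabla^2s\|\le C/w^2$, the corresponding bounds for $F$ satisfy
$$M^+\le\Big(1+\frac{Cw}a\Big)M+\frac{CH^+}w,\qquad\Lambda^+\le\Big(1+\frac{Cw}a\Big)\Lambda+C\Big(\frac{wM^2}{a^2}+\frac Mw+\frac{H^+}{w^2}\Big). \tag{A.5}$$

**The recursion.** Put $a_j:=42\cdot1.8^j$ and $w_j:=0.1\cdot1.5^j$. Suppose that $F_j$ has $2^j$ leaves and type $(H_j,a_j,2a_j)$, with $H_j\ge220\cdot2^j\ge2a_j$. We apply (A.2) twice, each time with $a=a_j$, $w=w_j$ and a new block.

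1. *Doubling.* Let $A$ and $B$ be copies of $F_j$ with separate hidden vectors, and let $D=H_j+200w_j$. The new list consists of the list of $A$, then $\xi$, then the list of $B$. Put $\zeta=(\zeta_A\cos\vartheta,\ \zeta_B\sin\vartheta)$. By (A.3) and (A.4), the result $\hat F$ has type $(2H_j+300w_j,\ a_j+107w_j,\ 2a_j)$. Note that $a_j+107w_j\le3a_j/2$.

2. *Deepening.* Let $A=B=\hat F$, with the same hidden vectors, and let $D=2a_{j+1}+200w_j$. Append the new key to the list and keep $\zeta$ unchanged. We have $a_j+214w_j\le a_{j+1}$, and $\beta=0$ when the new key is not hit. By (A.3) and (A.4), the result $F_{j+1}$ has type $(H_{j+1},a_{j+1},2a_{j+1})$, where $H_{j+1}=2H_j+2a_{j+1}+600w_j$.

Take $F:=F_j$ with $j=\log_2T$. It uses $2\log_2T$ blocks besides $x^{(0)}$, and its list has $3T-2$ entries.

**Proof of (i).** The recursion gives $H_j\le C2^j$, so the claims about the values of $F$ follow from (T1). Since $\sum_jw_j/a_j<\infty$, the product of the factors $1+Cw_j/a_j$ in (A.5) is bounded. Hence $M_j\le C(4/3)^j\le C2^{j/2}$. The additive terms in the recursion for $\Lambda$ are then all $O((8/9)^j)$, so $\Lambda_j\le C$.

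Let $Z_1$ and $Z_2$ bound the first and second derivatives of $\zeta$. Because $\cos^2\vartheta+\sin^2\vartheta=1$, doubling gives
$$Z_1^+\le Z_1+C/w_j,\qquad Z_2^+\le Z_2+CZ_1/w_j+C/w_j^2.$$
Both remain bounded, since $w_j$ grows geometrically.

**Proof of (ii).** A blind point does not hit the last entry of the list, so $F\ge-H_j+2a_j$ there by (T3). Property (T2) then forces $\|\nabla F\|\ge1/2$.

**Proof of (iii).** For one leaf, $\tilde F=\omega-111$ and $\zeta=1$ do not depend on $v$. In both joining steps,
$$\tilde F=w\big(\omega(y/w)-1\big)-wQ(s)+(1-\beta)\big[\tilde A-100w(1+s)\phi(A)\big]+\beta\,(\tilde B-D). \tag{A.6}$$

Suppose first that $v_t$ belongs to the list of $A$, as it always does in the deepening step. A $t$-blind point hits neither $\xi$ nor the last entry for $A$. At such a point $Q=\beta=0$, and $\phi(A)=0$ by (T3). Thus $\tilde F=w(\omega(y/w)-1)+\tilde A$, and $\zeta$ equals $\zeta_A$, padded with zeros in the doubling step. The induction hypothesis for $A$ gives the claim.

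Otherwise, $v_t$ belongs to the list of $B$ in a doubling step. Then $\xi$ and the whole list of $A$ precede $v_t$. These determine every term in (A.6) and in $\zeta$ except $\tilde B$ and $\zeta_B$, to which the induction hypothesis for $B$ applies. $\square$
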